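# Bit lengths in the generalized trust region subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract** The *interval bounded generalized trust region subproblem* (GTRS) minimizes a quadratic function of $n$ variables subject to a two-sided quadratic constraint. We study the length of the numbers that arise when the data are integers of absolute value at most $h$. For $n\ge 9$ and $h\ge1280$, we construct tridiagonal instances with a definite pencil in which three quantities need $\Omega(n^2\log h)$ bits: the optimal value, every rational shift that makes the pencil positive definite, and the starting parameter of the extended Rendl-Wolkowicz algorithm. With a fixed number $m$ of constraints and $n$ large, the optimal value can need $\Omega(n^{m+1}\log h)$ bits. An upper bound of $O(n^{m+1}\log(nh))$ shows that the exponent is exact for every $m$. Finally, we show that separating the easy case from the hard case by a tolerance can require quadratically many bits, even for the classical trust region subproblem. This rests on sparse symmetric integer matrices with bounded entries whose two smallest eigenvalues are distinct and differ by $2^{-\Omega(n^2)}$.

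## 1 Introduction

We study the size of the numbers that arise in the *interval bounded generalized trust region subproblem*

$$
\text{(GTRS)}\qquad p^*:=\inf\{\,x^TAx-2a^Tx\;:\;\ell\le x^TBx-2b^Tx\le u\,\},\tag{1.1}
$$

and in its extension to $m$ constraints,

$$
(\text{GTRS}_m)\qquad p^*:=\inf\{\,q_0(x)\;:\;\ell_i\le q_i(x)\le u_i,\ i=1,\dots,m\,\}.\tag{1.2}
$$

Here $x\in\mathbb R^n$, $q_i(x)=x^TA_ix-2a_i^Tx+c_i$, and all matrices are symmetric. An instance has *height $h$* if all its data are integers of absolute value at most $h$. It is *regular* if $A_0-\sum_i\lambda_iA_i\succ0$ for some $\lambda\in\mathbb R^m$. For a regular instance of (1.1), the shifts $\lambda$ with $A-\lambda B\succ0$ form an open interval $(\underline\lambda,\overline\lambda)$.

Building on [12, 17], Pong and Wolkowicz [14] established strong duality for (1.1) under a constraint qualification and dual feasibility, and compared the resulting theory with that of linear programming. They also extended the Rendl-Wolkowicz (RW) algorithm [15] to regular instances. Their method first locates $(\underline\lambda,\overline\lambda)$, checks for the hard case, and deflates. For indefinite $B$ it also needs the number

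$$
t_0:=\inf_{\underline\lambda<\lambda<\overline\lambda}\ \lambda+(a-\lambda b)^T(A-\lambda B)^{-1}(a-\lambda b),\tag{1.3}
$$

for which they report no efficient estimate [14, Sect. 3.3]. Later algorithms likewise require a definite shift [2], or have running times that depend on how definite the pencil is [10, 19]. Shifts can be sought by the method of [8]. We ask how badly these quantities can behave on integer data.

In linear programming, Cramer's rule bounds the length of a finite optimal value by $O(n\log(nh))$ bits. For a fixed number of quadratic constraints, polynomial bounds underlie the algorithms in [3, 4, 7]. The estimates of Jeronimo, Perrucci and Tsigaridas [9, Proposition 10] give $O(n^{m+1}\log(nh))$ for compact feasible sets. The examples of long solutions known to us rely on repeated squaring; see [5, Sect. 6] and [13]. Each quadratic constraint then doubles the length, which gains only a constant factor when $m$ is fixed.

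A related question concerns eigenvalues. Abrams, Landau, Pommersheim and Srivastava [1] constructed integer matrices with eigenvalue gaps $h^{-\Omega(n^2)}$, improving on earlier gaps of $h^{-O(n)}$. Their matrices are not symmetric, so they cannot serve as Hessians in (1.1).

In this paper we show that each constraint can multiply the length by a factor of order $n$. Our results are as follows.

- For fixed $m$, large $n$ and $h\ge1280$, there are regular instances of (1.2) with $\log|p^*|=\Omega(n^{m+1}\log h)$, and others with $0<p^*\le h^{-\Omega(n^{m+1})}$. The smallest solution of $m+1$ quadratic equations can be equally long. These orders are exact when $h\ge n$ (Theorems 3.1 and 3.2).
- For $n\ge9$ and $h\ge1280$, there are regular tridiagonal instances of (1.1) in which $p^*$, $t_0$ and every rational point of $(\underline\lambda,\overline\lambda)$ need $\Omega(n^2\log h)$ bits (Theorem 4.1).
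- For $B=I$, there are easy case instances with bounded entries that lie within $2^{-\Omega(n^2)}$ of the hard case. The two smallest eigenvalues of $A$ are distinct and equally close (Theorem 4.2).

These results concern magnitudes and precision. They do not conflict with polynomial time solvability.

### 1.1 Outline

Section 2 constructs $m+1$ quadratic forms whose common zeros have coordinates of very different sizes. Section 3 derives the bounds for (1.2). Section 4 treats the initialization and the case check of the RW algorithm, and Sect. 5 concludes. The upper bound is proved in the Appendix.

### 1.2 Notation

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $e_1,\dots,e_m$ for the coordinate vectors of $\mathbb R^m$. The matrix of a quadratic form is its symmetric matrix. The norm $\|P\|_1$ of a polynomial is the sum of the absolute values of its coefficients. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $m$ only.

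## 2 A family of degenerate pencils

### 2.1 The quadratic forms

The equations $\lambda_{j+1}=\lambda_j^k$ are a standard source of very small numbers; see, e.g., [9, Example 13]. We will make the Lagrange multipliers of $m$ quadratic constraints obey similar relations. The construction is modeled on a cascade of electrical lattice sections, and identity (2.2) below is a case of Tellegen's theorem [18]. No network theory is needed in the proofs.

Fix integers $m\ge1$, $k\ge2$ and $g\ge1$, and put

$$
K:=(m+1)k,\qquad \kappa:=\frac{g+1}{g},\qquad c:=\frac{\kappa^2-1}{\kappa^2+1}=\frac{2g+1}{2g^2+2g+1}\le\frac35 .
$$

For $j=0,\dots,m$, the indices $s$ with $jk<s\le(j+1)k$ form *group $j$*. Let $E:=\{1,\dots,K\}\times\{+,-\}$. Each *element* $\sigma=(s,\pm)\in E$ has a scale $\kappa_\sigma$ and a direction $\omega_\sigma\in\mathbb R^m$:

$$
\kappa_{s,\pm}=\kappa^{\mp1},\quad\omega_{s,\pm}=-e_1\quad\text{in group }0;\qquad\quad
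\kappa_{s,\pm}=2,\quad\omega_{s,\pm}=\pm e_j\quad\text{in group }j\ge1 .
$$

The variables are $x=(\xi,\eta,y)$. Here $\xi=(\xi_0,\dots,\xi_K)$, $\eta=(\eta_0,\dots,\eta_{K-1})$, and $y$ consists of one vector $y_\sigma\in\omega_\sigma^\perp$ for each $\sigma\in E$. Each $y_\sigma$ has $m-1$ free coordinates, so there are

$$
n_0:=2m(m+1)k+1
$$

variables. With the convention $\eta_K:=0$, define

$$
\alpha_{s,\pm}(\xi):=\kappa_{s,\pm}(\xi_{s-1}\pm\xi_s),\qquad
\beta_{s,\pm}(\eta):=\kappa_{s,\pm}^{-1}(\eta_{s-1}\mp\eta_s).\tag{2.1}
$$

The two products $\alpha_{s,\pm}\beta_{s,\pm}$ sum to $2(\xi_{s-1}\eta_{s-1}-\xi_s\eta_s)$. Hence, for all $\xi$ and $\eta$,

$$
\sum_{\sigma\in E}\alpha_\sigma(\xi)\beta_\sigma(\eta)=2\xi_0\eta_0.\tag{2.2}
$$

We add one more element, labeled $0$, which has no variables of its own:

$$
\omega_0:=e_1,\qquad\alpha_0:=\xi_0,\qquad\beta_0:=\eta_0,\qquad y_0:=\frac14\sum_{j=2}^m\eta_{jk}\,e_j .
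$$

In subscripts, $jk$ denotes the product. For $\sigma\in E\cup\{0\}$, let

$$
T_\sigma:=\alpha_\sigma^2+\beta_\sigma^2+\|y_\sigma\|^2,\qquad
C_\sigma:=(\alpha_\sigma^2-\beta_\sigma^2+\|y_\sigma\|^2)\,\omega_\sigma+2\beta_\sigma y_\sigma\in\mathbb R^m .
$$

Our quadratic forms are

$$
f_0:=\sum_{\sigma\in E}T_\sigma-2T_0,\qquad f=(f_1,\dots,f_m)^T:=\sum_{\sigma\in E}C_\sigma-2C_0.\tag{2.3}
$$

None of them has a term that couples $\xi$ with $(\eta,y)$.

**Lemma 2.1** *Let $N:=2g^2(g+1)^2$. The matrices of $Nf_0,\dots,Nf_m$ have integer entries of absolute value at most $18N$. They are tridiagonal if $m=1$.*

*Proof* Each variable occurs in at most four elements of $E$. Each of these contributes at most $4$ in absolute value to an entry, and element $0$ contributes at most $2$. The denominator of each contribution divides $g^2$, $(g+1)^2$ or $8$, and hence divides $N$. If $m=1$, there are no variables $y$, and (2.1) couples only consecutive indices. □

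### 2.2 Choice of the multipliers

Let $\Lambda:=\{\lambda\in\mathbb R^m:|\lambda_j|\le2^{-j}\text{ for all }j\}$. For $\lambda\in\Lambda$ and $\sigma\in E\cup\{0\}$, put

$$
r_\sigma:=1-\lambda^T\omega_\sigma\in[\tfrac12,\tfrac32].
$$

**Lemma 2.2** *There exist $\lambda^\circ\in\Lambda$ and vectors $\hat\xi,\hat\eta$ with $\hat\xi_0=1$ such that, for $\lambda=\lambda^\circ$,*

$$
\beta_\sigma(\hat\eta)=r_\sigma\alpha_\sigma(\hat\xi)\quad(\sigma\in E\cup\{0\}),\qquad\hat\eta_{jk}=4\lambda^\circ_j\quad(2\le j\le m).\tag{2.4}
$$

*Moreover, $\hat\xi_{s-1}\hat\xi_s<0$ for all $s$ in group $1$, and*

$$
0<|\hat\xi_K|\le c^{2k^{m+1}},\qquad0<|\hat\eta_{K-1}|\le4c^{k^{m+1}}.\tag{2.5}
$$

*Proof* Fix $\lambda\in\Lambda$ and write $R_s^\pm:=\kappa_{s,\pm}^2r_{s,\pm}>0$. The equations $\beta_\sigma=r_\sigma\alpha_\sigma$, $\sigma\in E$, read

$$
\eta_{s-1}-\eta_s=R_s^+(\xi_{s-1}+\xi_s),\qquad\eta_{s-1}+\eta_s=R_s^-(\xi_{s-1}-\xi_s).\tag{2.6}
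$$

Set $Z_K:=0$ and, for $s=K,\dots,1$,

$$
\theta_s:=\frac{R_s^--R_s^+}{R_s^-+R_s^++2Z_s},\qquad Z_{s-1}:=\frac{R_s^+(1+\theta_s)+R_s^-(1-\theta_s)}2 .
$$

By induction, $|\theta_s|<1$ and $Z_{s-1}>0$, and both are continuous in $\lambda$. Taking the sum and the difference of the equations in (2.6) shows that they are solved by

$$
\xi_0:=1,\qquad\xi_s:=\theta_1\cdots\theta_s,\qquad\eta_s:=Z_s\xi_s .
$$

In group $j\ge1$ we have $R_s^\pm=4(1\mp\lambda_j)$, so

$$
\theta_s=\frac{4\lambda_j}{4+Z_s},\qquad|\theta_s|\le|\lambda_j|,\qquad Z_{s-1}=4(1-\lambda_j\theta_s)\in[3,4].\tag{2.7}
$$

In group $0$ we have $R_s^\pm=\kappa^{\mp2}w$, where $w:=1+\lambda_1$. Thus $\theta_s>0$, and (2.6) is equivalent to

$$
\eta_s+w\xi_s=c\,(\eta_{s-1}+w\xi_{s-1}),\qquad\eta_{s-1}-w\xi_{s-1}=c\,(\eta_s-w\xi_s).
$$

Since $Z_k\ge3>w$, it follows that

$$
\frac{Z_0-w}{Z_0+w}=c^{2k}\,\frac{Z_k-w}{Z_k+w}\in(0,c^{2k}).\tag{2.8}
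$$

Define a continuous map $\Phi$ on $\Lambda$ by

$$
\Phi_1(\lambda):=-\frac{Z_0-w}{Z_0+w},\qquad\Phi_j(\lambda):=\frac{\eta_{jk}}4=\frac{Z_{jk}\,\xi_{jk}}4\quad(2\le j\le m).
$$

By (2.8), $|\Phi_1|\le1/2$. By (2.7), $|\Phi_j|\le|\lambda_{j-1}|^k\le2^{-j}$ for $j\ge2$. Thus $\Phi$ maps $\Lambda$ into itself, and Brouwer's theorem gives a fixed point $\lambda^\circ$. Let $\hat\xi,\hat\eta$ be the corresponding solution of (2.6).

The equation $\Phi_1(\lambda^\circ)=\lambda_1^\circ$ is equivalent to $Z_0=1-\lambda_1^\circ$, which is (2.4) for $\sigma=0$. The other fixed point equations give $\hat\eta_{jk}=4\lambda_j^\circ$. This proves (2.4).

By (2.8), $-c^{2k}<\lambda_1^\circ<0$, so $\theta_s<0$ in group $1$. If $\lambda_1^\circ,\dots,\lambda_{j-1}^\circ$ are nonzero, then so are $\theta_1,\dots,\theta_{jk}$, and therefore $0<|\lambda_j^\circ|\le|\lambda_{j-1}^\circ|^k$. Hence all $\hat\xi_s$ are nonzero and $|\lambda_m^\circ|\le c^{2k^m}$. Finally, (2.7) gives

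$$
|\hat\xi_K|\le|\lambda_m^\circ|^k,\qquad 0<|\hat\eta_{K-1}|\le4|\lambda_m^\circ|^{k-1}.
$$

Since $2(k-1)\ge k$, we obtain (2.5). □

### 2.3 The null space of the Lagrangian

From now on, $r_\sigma$ is evaluated at $\lambda^\circ$. Let $\mu:=(1-\|\lambda^\circ\|^2)^{1/2}$, so that $\mu^2\ge2/3$. Let $\pi_\sigma$ be the orthogonal projection of $\lambda^\circ$ onto $\omega_\sigma^\perp$. With $\hat y_\sigma:=\beta_\sigma(\hat\eta)\pi_\sigma/r_\sigma$ for $\sigma\in E$, define

$$
x':=(\hat\xi,0,0),\qquad x'':=\mu^{-1}(0,\hat\eta,\hat y),\qquad\hat x:=x'+x''.
$$

**Proposition 2.1**

(i) *The form $L:=f_0-(\lambda^\circ)^Tf$ is positive semidefinite, and its null space is spanned by $x'$ and $x''$.*

(ii) *$f_i(\hat x)=0$ for $i=0,\dots,m$.*

(iii) *$f_1(x'')=-f_1(x')\ge2$.*

*Proof* (i) Completing the square in $y_\sigma$, and using $\mu^2=1-((\lambda^\circ)^T\omega_\sigma)^2-\|\pi_\sigma\|^2$, we get

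$$
T_\sigma-(\lambda^\circ)^TC_\sigma=r_\sigma\alpha_\sigma^2+\frac{\mu^2\beta_\sigma^2}{r_\sigma}+r_\sigma\Big\|y_\sigma-\frac{\beta_\sigma\pi_\sigma}{r_\sigma}\Big\|^2 .
$$

Since $\hat\xi_0=1$ and $\hat\eta_0=r_0$, we can write $\xi=\xi_0\hat\xi+\tilde\xi$ and $\eta=(\eta_0/r_0)\hat\eta+\tilde\eta$ with $\tilde\xi_0=\tilde\eta_0=0$. By (2.2) and (2.4), the cross terms in the following two sums vanish, and

$$
\sum_{\sigma\in E}r_\sigma\alpha_\sigma(\xi)^2=2r_0\xi_0^2+\sum_{\sigma\in E}r_\sigma\alpha_\sigma(\tilde\xi)^2,\qquad
\sum_{\sigma\in E}\frac{\beta_\sigma(\eta)^2}{r_\sigma}=\frac{2\eta_0^2}{r_0}+\sum_{\sigma\in E}\frac{\beta_\sigma(\tilde\eta)^2}{r_\sigma}.
$$

Also $y_0-\beta_0\pi_0/r_0=\frac14\sum_{j\ge2}\tilde\eta_{jk}e_j$, by (2.4). Therefore

$$
L(x)=\sum_{\sigma\in E}r_\sigma\alpha_\sigma(\tilde\xi)^2+\sum_{\sigma\in E}r_\sigma\Big\|y_\sigma-\frac{\beta_\sigma(\eta)\pi_\sigma}{r_\sigma}\Big\|^2
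+\Big[\mu^2\sum_{\sigma\in E}\frac{\beta_\sigma(\tilde\eta)^2}{r_\sigma}-\frac{r_0}8\sum_{j=2}^m\tilde\eta_{jk}^2\Big].
$$

Outside group $0$, we have $\beta_{s,+}(\tilde\eta)^2+\beta_{s,-}(\tilde\eta)^2=(\tilde\eta_{s-1}^2+\tilde\eta_s^2)/2$. Summing over the distinct indices $s=jk$ and $s=jk+1$, $2\le j\le m$, gives

$$
\sum_{j=2}^m\tilde\eta_{jk}^2\le\sum_{\sigma\in E}\beta_\sigma(\tilde\eta)^2.
$$

Since $\mu^2/r_\sigma\ge4/9$ and $r_0/8\le3/16$, the bracket is at least $\frac14\sum_{\sigma\in E}\beta_\sigma(\tilde\eta)^2$. Thus $L\ge0$.

The maps $\xi\mapsto(\alpha_\sigma(\xi))_{\sigma\in E}$ and $\eta\mapsto(\beta_\sigma(\eta))_{\sigma\in E}$ are injective. Hence $L(x)=0$ if and only if $\tilde\xi=0$, $\tilde\eta=0$ and $y_\sigma=\beta_\sigma(\eta)\pi_\sigma/r_\sigma$ for all $\sigma\in E$. These conditions describe the span of $x'$ and $x''$.

(ii) By (2.4), every $\sigma\in E\cup\{0\}$ satisfies $r_\sigma\alpha_\sigma=\mu\beta_\sigma$ and $r_\sigma y_\sigma=\beta_\sigma\pi_\sigma$ at $\hat x$. Since $\mu^2+r_\sigma^2+\|\pi_\sigma\|^2=2r_\sigma$, we obtain

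$$
T_\sigma=\frac{2\beta_\sigma^2}{r_\sigma}=\frac{2\alpha_\sigma\beta_\sigma}\mu,\qquad
C_\sigma=(T_\sigma-2\beta_\sigma^2)\,\omega_\sigma+T_\sigma\pi_\sigma=T_\sigma\lambda^\circ .
$$

The claim now follows from (2.2) and (2.3).

(iii) There are no terms coupling $\xi$ with $(\eta,y)$, so (ii) gives $f_1(x')+f_1(x'')=0$. By the sign property in Lemma 2.2,

$$
f_1(x')=-2-\sum_{s=1}^k\sum_\pm\alpha_{s,\pm}(\hat\xi)^2+16\sum_{s=k+1}^{2k}\hat\xi_{s-1}\hat\xi_s\le-2.\qquad\square
$$

## 3 The size of optimal values and solutions

We first state the upper bound. Its proof adapts the deformation and resultant method of [9] to cover unattained infima and smallest solutions, and is given in the Appendix.

**Theorem 3.1** *For each $m\ge1$ there is a constant $C$ such that the following holds for all $n\ge2$ and $h\ge1$, with $M:=(nh)^{Cn^{m+1}}$.*

(i) *If an instance of (1.2) of height $h$ has a finite nonzero optimal value, then $1/M\le|p^*|\le M$.*

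(ii) *If a system $\ell_i\le q_i(x)\le u_i$, $i=0,\dots,m$, of height $h$ is solvable, then it has a solution with $\|x\|_\infty\le M$.*

The next theorem shows that the exponent $m+1$ cannot be lowered in any of these three inequalities.

**Theorem 3.2** *Let $m\ge1$, $n\ge4m(m+1)+1$ and $h\ge1280$. Put*

$$
k:=\Big\lfloor\frac{n-1}{2m(m+1)}\Big\rfloor,\qquad H:=\Big(\frac h{640}\Big)^{k^{m+1}}.\tag{3.1}
$$

*Then each of the following exists, in $n$ variables and with height $h$:*

(i) *a regular instance of (1.2), with constraints $-2\le x^TA_ix\le2$, whose optimal value is attained and satisfies $p^*\le-H$;*

(ii) *a regular instance of (1.2), with equality constraints, whose optimal value is attained and satisfies $0<p^*\le1/H$;*

(iii) *a solvable system of $m+1$ quadratic equations all of whose real solutions satisfy $\|x\|_\infty\ge\sqrt H$.*

*Proof* Apply Sect. 2 with the largest integer $g$ such that $40g^2(g+1)^2\le h$. Then $18N+1\le h<40(g+2)^4$. Since $1/c>g+\frac12\ge(g+2)/2$, we have

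$$
c^{-4}>h/640,\qquad\text{and hence}\qquad0<\hat\xi_K^2\le c^{4k^{m+1}}\le1/H.\tag{3.2}
$$

It suffices to use at most $n_0\le n$ variables. Any further variables can be left out of the constraints, and their squares added to the objective.

Let $F:=Nf_0+\xi_K^2$. By Proposition 2.1, the form $F-N(\lambda^\circ)^Tf=NL+\xi_K^2$ is positive semidefinite. Its null space is spanned by $x''$, and $f_1(x'')>0$. Therefore

$$
F-N(\lambda^\circ-\tau e_1)^Tf\quad\text{is positive definite for all small }\tau>0.\tag{3.3}
$$

Note also that a feasible regular instance attains its optimal value. Indeed, the constraint functions are bounded on the feasible set, so the objective is coercive there.

(i) Minimize $F-2\xi_0$ subject to $-2\le Nf_i\le2$, $i=1,\dots,m$. This instance is regular by (3.3). The point $\hat x/\hat\xi_K^2$ is feasible and has objective value $-1/\hat\xi_K^2\le-H$.

(ii) Substitute $\xi_0=1$, and minimize $F$ subject to $Nf_i=0$, $i=1,\dots,m$. By (3.3), this instance is regular and $F>0$ on its feasible set. The feasible point $\hat x$ has objective value $\hat\xi_K^2\le1/H$.

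(iii) Substitute $\xi_K=1$ in the equations $Nf_0=\dots=Nf_m=0$. The point $\hat x/\hat\xi_K$ solves them. Every solution satisfies $L=0$, so its component $\xi$ is a multiple of $\hat\xi$. Hence $|\xi_0|=1/|\hat\xi_K|\ge\sqrt H$. □

**Remark 3.1** For $h\ge1280$ we have $h/640\ge h^{1/11}$, so $\log H=\Omega(n^{m+1}\log h)$. For fixed $m$, large $n$ and $h\ge n$, the worst case values of $\log|p^*|$, of $\log(1/|p^*|)$, and of the logarithm of the least solution norm are therefore all $\Theta(n^{m+1}\log h)$.

**Remark 3.2** A positive definite integer matrix of height $h$ has determinant at least $1$ and eigenvalues at most $nh$. Its smallest eigenvalue is thus at least $(nh)^{1-n}$. Consequently, $p^*\ge-(nh)^{O(n)}$ in (1.1) whenever $A\succ0$ or $B\succ0$. These are the two cases implemented in [14]. Theorem 3.2(i) shows that this bound fails for general regular pencils.

## 4 Precision in the extended Rendl-Wolkowicz algorithm

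### 4.1 Initialization when $B$ is indefinite

The RW algorithm maximizes a concave function of a parameter $t$. For indefinite $B$, this function equals $-\infty$ to the left of the number $t_0$ in (1.3) [14, Corollary 3.2]. The algorithm therefore needs a value $t\ge t_0$, as well as a shift in $(\underline\lambda,\overline\lambda)$. Both can be long.

**Theorem 4.1** *Let $n\ge9$, $h\ge1280$, $k:=\lfloor(n-1)/4\rfloor$ and $H:=(h/640)^{k^2}$. There is a regular instance of (1.1) of height $h$, with $A$ and $B$ tridiagonal, $B$ indefinite, $b=0$ and $[\ell,u]=[-2,2]$, such that:*

(i) *$\overline\lambda-\underline\lambda\le2H^{-1/2}$;*

(ii) *every rational $\lambda$ with $A-\lambda B\succ0$ has denominator at least $H^{1/4}/2$;*

(iii) *$p^*\le-\sqrt H/24$ and $t_0\ge\sqrt H/24-1$.*

*Proof* Take $m=1$, and choose $g$ and treat surplus variables as in the proof of Theorem 3.2. Let $B$ be the matrix of $Nf_1$, which is indefinite by Proposition 2.1(iii). Let $a^Tx:=\xi_0$.

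We consider two candidates for $A$: the matrix $A'$ of $Nf_0+\xi_K^2$, and the matrix $A''$ of $Nf_0+\eta_{K-1}^2$. Let $J'$ and $J''$ be the open intervals on which $A'-\lambda B$ and $A''-\lambda B$ are positive definite. The interval $J'$ is nonempty by (3.3). The null space of $NL+\eta_{K-1}^2$ is spanned by $x'$, and $f_1(x')<0$. So the same argument shows that $\lambda^\circ+\tau\in J''$ for small $\tau>0$.

Put $\varphi:=Nf_1(x'')\ge16$. Evaluating the two pencils at $x'$ and $x''$ gives

$$
J'\subseteq\Big(\lambda^\circ-\frac{\hat\xi_K^2}\varphi,\ \lambda^\circ\Big),\qquad
J''\subseteq\Big(\lambda^\circ,\ \lambda^\circ+\frac{\hat\eta_{K-1}^2}{\mu^2\varphi}\Big).\tag{4.1}
$$

By (2.5) and (3.2),

$$
\hat\xi_K^2\le H^{-1/2},\qquad\hat\eta_{K-1}^2/\mu^2\le24H^{-1/2}.\tag{4.2}
$$

Thus $J'$ and $J''$ are disjoint and lie in a common interval of length less than $2H^{-1/2}$. This proves (i) for both candidates.

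Two distinct rationals with denominators below $H^{1/4}/2$ differ by more than $4H^{-1/2}$. Hence at least one of $J'$, $J''$ contains no such rational. Taking $A$ to be the corresponding candidate gives (ii).

For (iii), we have $\hat x^TB\hat x=0$ and $a^T\hat x=1$. By (2.5) and (4.2), $\epsilon:=\hat x^TA\hat x$ lies in $(0,24H^{-1/2}]$. The feasible point $\hat x/\epsilon$ has objective value $-1/\epsilon$. For $\lambda\in(\underline\lambda,\overline\lambda)$, the Cauchy-Schwarz inequality gives

$$
a^T(A-\lambda B)^{-1}a\ge\frac{(a^T\hat x)^2}{\hat x^T(A-\lambda B)\hat x}=\frac1\epsilon .
$$

Moreover, $\lambda>-1$ by (4.1). This proves the bound on $t_0$. □

**Example 4.1** Take $m=g=1$, $k=19$ and $A=A'$. This gives a regular tridiagonal GTRS with $77$ variables and height $160$. Here $c=3/5$ and $\hat\xi_K^2\le(3/5)^{1444}<10^{-320}$. Its definiteness interval is shorter than $10^{-320}$, and its optimal value is finite and below $-10^{320}$. Both $p^*$ and $t_0$ overflow in double precision.

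**Remark 4.1** The exponent $2$ in Theorem 4.1 is exact. Consider a regular instance of height $h$ with $B$ indefinite. By strong duality [14, Theorem 2.2], $-t_0$ is the optimal value of (1.1) with $\ell=u=-1$, so Theorem 3.1 bounds $|t_0|$.

Next, distinct roots of a squarefree integer polynomial of degree $d$ and Mahler measure $\mathcal M$ differ by at least $d^{-(d+2)/2}\mathcal M^{1-d}$ [11]. Applying this to the squarefree part of $\det(A-\lambda B)$ gives $\overline\lambda-\underline\lambda\ge(nh)^{-O(n^2)}$. Hence some rational shift has $O(n^2\log(nh))$ bits.

### 4.2 Case check and deflation when $B=I$

We now consider the classical trust region subproblem

$$
\min\{x^TAx-2a^Tx:\|x\|^2\le u\}.\tag{4.3}
$$

Here $\overline\lambda$ is the smallest eigenvalue of $A$. If it is simple, with unit eigenvector $v$, then the easy case is the case $a^Tv\ne0$. The implementation in [14, Sect. 3.4] computes the eigenspace of $\overline\lambda$ and compares $|a^Tv|/\|a\|$ with the tolerance $10^{-8}$. We determine how small such tolerances must be to classify all integer instances correctly.

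The example below uses mirror symmetry to produce a close pair of eigenvalues, as Wilkinson's tridiagonal matrices do [20]. As in [1], an exponentially small number is raised to a power of order $n$. Here that number is the eigenvalue itself, which acts as the coupling along a chain.

**Theorem 4.2** *Let $g,k\ge2$ be integers, $n:=6k+1$ and $\delta:=g^{-k^2}$. There are a coordinate vector $a\in\mathbb R^n$ and a symmetric integer matrix $A$, with entries of absolute value at most $g^2$ and at most five nonzero entries per row, such that:*

(i) *the smallest eigenvalue $\overline\lambda$ of $A$ is simple, and its unit eigenvector $v$ satisfies $0<|a^Tv|\le\delta$;*

(ii) *the second smallest eigenvalue of $A$ lies in $(\overline\lambda,\overline\lambda+4\delta^2]$;*

(iii) *for $u=100$, the optimal multiplier $\lambda^*$ of (4.3) satisfies $0<\overline\lambda-\lambda^*\le\delta$.*

*Proof* Let $x$ consist of variables $z_j$, $|j|\le2k$, and $w_j$, $1\le|j|\le k$. Define

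$$
G(x):=\sum_{|j|<k}z_j^2+\sum_\pm\Big[\sum_{j=1}^k\big(w_{\pm j}+z_{\pm(j-1)}+z_{\pm j}\big)^2+\sum_{j=k+1}^{2k}\big(z_{\pm(j-1)}-gz_{\pm j}\big)^2+z_{\pm2k}^2\Big].
$$

Let $A+I$ be the matrix of $G$, and let $a^Tx:=z_0$. The claims about the entries of $A$ follow by inspection. The form $G$ is positive definite and invariant under the reflection $j\mapsto-j$. Denote its eigenvalues by $\nu_1\le\nu_2\le\cdots$.

Consider the vector with $z_{k+j}=g^{-j}$ for $0\le j\le k$, $w_k=-1$, and all other entries zero. It has $G=g^{-2k}$ and norm at least $1$. Hence

$$
0<\nu_1\le g^{-2k}\le1/16.
$$

We next show that

$$
G(x)\ge\|x\|^2/6\qquad\text{whenever }z_k=z_{-k}=0.\tag{4.4}
$$

By the triangle inequality, the squares containing $g$ sum to at least $(g-1)^2\sum_{|j|>k}z_j^2$. Put $\bar z:=(z_j)_{|j|<k}$. The squares containing $w$ sum to $\|w+D\bar z\|^2$ for a matrix $D$ of norm at most $2$. Thus $\|w\|^2\le5(\|w+D\bar z\|^2+\|\bar z\|^2)$, and (4.4) follows. By the Courant-Fischer theorem, $\nu_3\ge1/6$.

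(i) For an eigenvector belonging to $\nu_1$, the rows of the variables $w$ give

$$
w_{\pm j}=-\frac{z_{\pm(j-1)}+z_{\pm j}}{1-\nu_1}.
$$

The rows of the variables $z_j$ with $|j|<k$ then become

$$
z_j=\tau(z_{j-1}+z_{j+1}),\qquad\tau:=\frac{\nu_1}{1-4\nu_1+\nu_1^2},\qquad0<2\tau\le4g^{-2k}\le g^{-k}.\tag{4.5}
$$

Let $x_+$ and $x_-$ be the parts of $x$ with positive and negative indices, extended by zero. If $z_0=0$, then $G(x)=G(x_+)+G(x_-)$.

Suppose that an eigenvector $x$ for $\nu_1$ has $z_0=0$. Then a nonzero part $x_\pm$ also minimizes the Rayleigh quotient, and so it is an eigenvector. It has $z_0=z_{\mp1}=0$, so (4.5) forces $z_j=0$ for all $|j|\le k$. This contradicts (4.4).

Thus every eigenvector for $\nu_1$ has $z_0\ne0$. It follows that $\nu_1$ is simple and that $v$ is even under the reflection. For $v$, (4.5) gives $z_0=2\tau z_1$. If $1\le j<k$ and $|z_{j-1}|\le|z_j|$, it also gives

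$$
|z_j|\le\frac\tau{1-\tau}|z_{j+1}|\le2\tau|z_{j+1}|.
$$

By induction, $0<|a^Tv|=|z_0|\le(2\tau)^k\le\delta$.

(ii) The odd vector $v_+-v_-$ has the same norm and the same value of $G$ as $v_++v_-=v-z_0a$. Since $G(a)=3$, its Rayleigh quotient equals

$$
\nu_1+\frac{(3-\nu_1)z_0^2}{1-z_0^2}\le\nu_1+4\delta^2<\frac16 .
$$

The odd vectors form an invariant subspace. So $A+I$ has an odd eigenvector with eigenvalue in $(\nu_1,\nu_1+4\delta^2]$. Since $\nu_3\ge1/6$, this eigenvalue is $\nu_2$.

(iii) The optimality conditions [14, Theorem 2.3] give $(A-\lambda^*I)x^*=a$ and $\lambda^*\le\overline\lambda=\nu_1-1<0$. Hence $\|x^*\|^2=100$. Since $a^Tv\ne0$, we have $\lambda^*<\overline\lambda$. The even vector $a$ is orthogonal to the second eigenvector. Expanding $x^*$ in eigenvectors, we find

$$
100\le\frac{\delta^2}{(\overline\lambda-\lambda^*)^2}+\Big(\frac16-\frac1{16}\Big)^{-2}<\frac{\delta^2}{(\overline\lambda-\lambda^*)^2}+99 .\qquad\square
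$$

**Example 4.2** For $g=2$ and $k=6$, the matrix $A$ has order $37$ and entries of absolute value at most $4$. The instance is in the easy case, yet $|a^Tv|\le2^{-36}<10^{-10}$. The two smallest eigenvalues differ by at most $2^{-70}$. A wrong classification here need not spoil an approximate solution, since it corresponds to a tiny change in $a$.

**Remark 4.2** The exponent $2$ is again exact. Let (4.3) have height $h$, with $\overline\lambda$ simple and $a^Tv\ne0$.

The eigenvalue gap is a nonzero algebraic integer with fewer than $n^2$ conjugates, each of modulus at most $2nh$. It is therefore at least $(2nh)^{-n^2}$.

Let $\chi$ be the characteristic polynomial of $A$. The number $a^T\operatorname{adj}(\overline\lambda I-A)a=\chi'(\overline\lambda)(a^Tv)^2$ is a nonzero algebraic integer with at most $n$ conjugates, each of modulus at most $\|a\|^2(2nh)^{n-1}$. Since $|\chi'(\overline\lambda)|\le(2nh)^{n-1}$, we get $|a^Tv|\ge(nh)^{-O(n^2)}$. Finally, $\overline\lambda-\lambda^*\ge|a^Tv|/\sqrt u$.

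## 5 Conclusion

The GTRS resembles a linear program in its duality theory, but its optimal value can be longer by a factor of order $n$, even for a regular tridiagonal pencil. Each further constraint can contribute one more such factor, and no more. Quadratically many bits can also be needed for the inputs of the extended RW algorithm when $B$ is indefinite, and for its tolerances when $B=I$.

Two gaps remain. Our upper and lower bounds differ by the factor $\log(nh)/\log h$, which is unbounded when $h$ is fixed. We have also not determined how the constants depend on $m$.

## Appendix: Proof of Theorem 3.1

Throughout, $C$ denotes constants that depend only on $m$.

We use the following facts about $d_1+d_2+1$ bihomogeneous equations on the complex space $\mathbb P^{d_1}\times\mathbb P^{d_2}$. Let $D_i$ be the Bézout number of the system without its $i$th equation, and suppose that all $D_i$ are positive. The resultant is an integer polynomial in the coefficients that vanishes exactly when the system has a solution. It is homogeneous of degree $D_i$ in the coefficients of the $i$th equation [6]. Its coefficients are at most $\prod_iN_i^{D_i}$ in absolute value, where $N_i$ is the number of monomials of the $i$th bidegree [16, Theorem 1.1].

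**Lemma A.1** *Let $1\le s\le m+1$ and $0\le d\le n$. There is a homogeneous integer polynomial $\Delta$ in the entries of symmetric matrices $F_1,\dots,F_s$ of order $d+1$, with $\deg\Delta\le Cn^{m+1}$ and $\|\Delta\|_1\le n^{Cn^{m+1}}$, such that:*

(a) *$\Delta=0$ if the functions $x\mapsto X^TF_iX$, where $X=(1,x^T)^T$, have a common zero in $\mathbb R^d$ at which their gradients are linearly dependent;*

(b) *$\Delta\ne0$ if the $F_i$ are diagonal and the $s\times(d+1)$ matrix of their diagonals has no vanishing minor.*

*Proof* If $s>d+1$, we use only the first $d+1$ matrices, since any $d+1$ gradients are dependent. If $s=1$, we take $\Delta=\det F_1$. For $2\le s\le d+1$, let $\Delta$ be the resultant of the $d+s$ equations

$$
\sum_{i=1}^s\lambda_iF_iX=0,\qquad X^TF_iX=0\quad(i=2,\dots,s),\tag{A.1}
$$

in $(\lambda,X)\in\mathbb P^{s-1}\times\mathbb P^d$. Its degree is

$$
(d+1)\,2^{s-1}\binom d{s-1}+(s-1)\,2^{s-2}\binom{d+1}{s-1}\le Cn^{m+1}.
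$$

The system has $O(n^2)$ coefficients, so the quoted estimate gives the bound on $\|\Delta\|_1$.

In (a), a dependence $\lambda$ among the gradients makes the last $d$ entries of $\sum_i\lambda_iF_iX$ vanish. The first entry then vanishes because $\sum_i\lambda_iX^TF_iX=0$. So (A.1) has a solution.

In (b), suppose that $(\lambda,X)$ solves (A.1). The diagonal of $\sum_i\lambda_iF_i$ has at most $s-1$ zeros, so $X$ has at most $s-1$ nonzero entries. The last $s-1$ equations form a linear system of full column rank in their squares. Thus $X=0$, a contradiction. □

*Proof of Theorem 3.1* For $i=0,\dots,m$, let

$$
\rho_i(x):=1+\sum_{j=1}^n(j+1)^ix_j^2.
$$

By Descartes' rule of signs, the matrix $((j+1)^i)_{0\le i\le m,\,0\le j\le n}$ has no vanishing minor. For $\epsilon>0$, relax each constraint $\ell_i\le q_i\le u_i$ to

$$
q_i-\epsilon\rho_i-u_i\le0,\qquad q_i+\epsilon\rho_i-\ell_i\ge0.\tag{A.2}
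$$

At any point, at most one of these two inequalities is active.

A *pattern* consists of a set $J$ of coordinates with a sign for each, a nonempty set $S\subseteq\{0,\dots,m\}$, and one of the two functions in (A.2) for each $i\in S$. In part (i), the function for $i=0$ is instead $q_0-\epsilon\rho_0-\gamma$, with a parameter $\gamma$. There are finitely many patterns.

Given a pattern, substitute $x_j=\pm R$ for $j\in J$ into the chosen functions, and apply Lemma A.1 in the remaining variables. This yields a polynomial $P\in\mathbb Z[\gamma,R,\epsilon]$ with

$$
\|P\|_1\le(nh)^{Cn^{m+1}}.\tag{A.3}
$$

At $R=0$, the coefficient of $\epsilon^{\deg\Delta}$ in $P$ is nonzero by Lemma A.1(b). Hence $P\ne0$.

(i) Take $R$ so large that the cube $\|x\|_\infty\le R$ contains a feasible point. Let $\gamma(R,\epsilon)$ be the minimum of $q_0-\epsilon\rho_0$ over this cube, subject to (A.2) for $i=1,\dots,m$. By compactness, as $\epsilon\downarrow0$ it tends to the minimum $\gamma(R)$ of $q_0$ over the feasible points of the cube. Also $\gamma(R)\to p^*$ as $R\to\infty$.

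A minimizer determines a pattern through the objective, the active constraints and the coordinates equal to $\pm R$. By the Fritz John conditions and Lemma A.1(a),

$$
P(\gamma(R,\epsilon),R,\epsilon)=0.
$$

For each $R$, one pattern occurs along a sequence $\epsilon\downarrow0$. Let $P_1(\gamma,R)$ be the lowest nonzero coefficient of its $P$, viewed as a polynomial in $\epsilon$. Then $P_1(\gamma(R),R)=0$.

One such $P_1$ occurs along a sequence $R\to\infty$. Let $P_2(\gamma)$ be its leading coefficient as a polynomial in $R$. Then $P_2(p^*)=0$. The polynomial $P_2$ is nonzero, has integer coefficients and obeys (A.3). Cauchy's bound on the roots of $P_2$ and of its reciprocal polynomial gives (i).

(ii) Here $P$ does not involve $\gamma$. Let $R^*$ be the least value of $\|x\|_\infty$ over the solutions; we may assume $R^*>0$. Let $R(\epsilon)$ be the least value subject to (A.2) for $i=0,\dots,m$. By compactness, $R(\epsilon)\to R^*$ as $\epsilon\downarrow0$.

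For small $\epsilon$, take a minimizer, and let $J$ index its coordinates of modulus $R(\epsilon)$. Some constraints are active, and their gradients with respect to the coordinates outside $J$ are dependent. Otherwise the implicit function theorem would give a solution of (A.2) of smaller norm.

Thus $P(R(\epsilon),\epsilon)=0$ for the resulting pattern. One pattern occurs along a sequence $\epsilon\downarrow0$, and the lowest nonzero coefficient of its $P$ as a polynomial in $\epsilon$ vanishes at $R^*$. Cauchy's bound and (A.3) give (ii). □
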